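\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\df{\mathrm{d}}
\def\I{\mathbf{1}}
\def\TV{\mathrm{TV}}

\title{Minimax estimation of scale functions from discrete observations and large jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the $q$-scale function of a spectrally negative L\'evy process at a point $x>0$. The data are a grid of mesh $\Delta\le1$ on $[0,T]$ and the times and sizes of the jumps larger than $\epsilon\le x/2$. The jumps have bounded variation and satisfy a uniform net profit condition. The Gaussian coefficient either lies in a compact subset of $(0,\infty)$, or is zero with the drift known. We determine the minimax rate jointly in $(T,\Delta,\epsilon)$, including the logarithmic factors. For $\Delta,\epsilon\to0$ we give a necessary and sufficient condition for a uniformly asymptotically normal estimator to exist. With a Gaussian part, no further restriction on the jumps, $\Delta=T^{-s}$ and $\epsilon=T^{-t}$, the condition is that $s\ge1/4$ \emph{or} $t>1/8$. Earlier results for this scheme required both $s>1$ and that the unrecorded jumps be negligible.
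\end{abstract}

\section{Introduction}

Let $X$ be a {\it spectrally negative L\'evy process} of the form
\[
X_t=X_0+ct+\sigma B_t-L_t,\qquad t\ge0,
\]
where $B$ is a standard Brownian motion and $L$ is an independent driftless subordinator with L\'evy measure $\nu$. With $D:=\sigma^2/2$, its {\it Laplace exponent} is
\[
\psi(\theta)=c\theta+D\theta^2+\int_0^\infty(e^{-\theta z}-1)\,\nu(\df z).
\]
For $q\ge0$, the {\it $q$-scale function} $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and nondecreasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for large $\theta$. Its companion is $Z^{(q)}(y)=1+q\int_0^yW^{(q)}(z)\,\df z$. These functions solve the exit problems for $X$. When $X$ is an insurance surplus, they also express ruin probabilities and dividend values; see Kyprianou \cite{k14}.

An insurer typically knows its surplus at the times $i\Delta$, $0\le i\le n$, and has a record of the claims exceeding a threshold $\epsilon$ up to time $T=n\Delta$. Shimizu \cite{s11} used such data for the Gerber--Shiu function, and Shimizu and Zhang \cite{sz19} for the ruin probability. Irie and Shimizu \cite{is24} treated the scale functions. They proved asymptotic normality at rate $\sqrt T$ for estimators of Laguerre approximations of $W^{(q)}$ and $Z^{(q)}$ of fixed order. Besides moment conditions, they assume
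\[
{\bf S1}:\ n\Delta^2\to0,\qquad\qquad {\bf S2}:\ \int_0^\epsilon(z+z^2)\,\nu(\df z)=o(T^{-1/2}).
\]
Thus the grid must be fine and, at the same time, the unrecorded claims must be negligible. For inference from the grid alone, see Zhang and Yang \cite{zy13,zy14} on ruin probabilities and Nickl {\it et al.} \cite{nrst16} on L\'evy measures. We know of no lower bound for the scheme with recorded claims.

This paper finds exactly how far S1 and S2 can be relaxed, over the classes of Section \ref{sec:class} and for $\Delta\le1$, $\epsilon\le x/2$. The minimax risk for $W^{(q)}(x)$ itself is of order $T^{-1/2}+b_n$, with $b_n$ given explicitly in \eqref{rate}. When $\Delta,\epsilon\to0$, a uniformly asymptotically normal estimator exists if and only if $\sqrt T\,b_n\to0$. The same holds for $Z^{(q)}(x)$, $q>0$, with a different exponent. The two sources of information turn out to be substitutes: either a fine grid or a low threshold is enough.

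The argument has two steps. First, we write the difference of two scale functions as an integral of a kernel against the difference of the L\'evy measures. Away from the origin this kernel has five bounded derivatives if $D>0$, and two if $D=0$. An atom among the \emph{recorded} claims, placed just below $x$, prevents it from having more. Second, we show that the grid reveals the unrecorded claims essentially through a limited number of their moments. The risk is then an error of polynomial approximation for the kernel.

Several ideas are borrowed. Fitting an empirical characteristic function and its derivatives by minimum distance is due to Neumann and Rei{\ss} \cite{nr09}; see also Kappus and Rei{\ss} \cite{kr10}. The duality between polynomial approximation and moment matching comes from Lepski {\it et al.} \cite{lns99}, Cai and Low \cite{cl11} and Wu and Yang \cite{wy20}. Jacod and Rei{\ss} \cite{jr14} obtained lower bounds by hiding small jumps in Brownian noise. Convolution series were used to study the smoothness of scale functions by Chan {\it et al.} \cite{cks11} and Behme {\it et al.} \cite{bos23}.

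Section \ref{sec:q} introduces the parameter classes and the kernel. Section \ref{sec:main} describes the data and states the main theorems. The estimator, the key stability inequality and the proofs are in the Appendix.

\begin{flushleft}{\bf\large Notation}\end{flushleft}
\begin{itemize}
\item $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on the quantities fixed in Section \ref{sec:class}. They never depend on $n$, $\Delta$, $\epsilon$ or the parameter.
\item $\overline\nu(y):=\nu((y,\infty))$, and $J_t:=L_t-L_{t-}$.
\item $*$ is convolution, $\delta_y$ is the unit mass at $y$, and $I:=\I_{[0,\infty)}$. Functions are identified with the measures having them as densities.
\item $\|u\|_\TV$ is the total mass of the variation of a signed measure $u$.
\item If $f^{(r-1)}$ is Lipschitz, bounds on $f^{(r)}$ are meant almost everywhere.
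\end{itemize}

\section{Perturbation of $q$-scale functions}\label{sec:q}

\subsection{Parameter classes}\label{sec:class}

Fix $x>0$, $q\ge0$, $\beta\in(0,1]$, $0<\mu<c_-<c_+$ and $0<D_-\le D_+$. Put
\[
\|\nu\|_\beta:=\int_0^\infty(z^\beta\vee z)\,|\nu|(\df z),\qquad \mathcal V:=\{\nu\ge0:\ \|\nu\|_\beta\le\mu\}.
\]
Since $\mu<c_-$, the net profit condition holds uniformly. For $\beta=1$ the class $\mathcal V$ imposes nothing except $\E L_1\le\mu$.

The parameter $\vartheta=(c,D,\nu)$ ranges over one of two sets $\Theta$. The target $V=V_\vartheta$ is either $W^{(q)}$ or, if $q>0$, $Z^{(q)}$. Each choice determines two numbers $\alpha$ and $r$:
\begin{center}
\begin{tabular}{c|c|c|c|c}
case & $\Theta$ & $\alpha$ & $r$ for $W^{(q)}$ & $r$ for $Z^{(q)}$\\ \hline
$D>0$ & $[c_-,c_+]\times[D_-,D_+]\times\mathcal V$ & $2$ & $5$ & $6$\\
$D=0$ & $\{c_-\}\times\{0\}\times\mathcal V$ & $\beta$ & $2$ & $3$
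\end{tabular}
\end{center}
We drop the superscript $(q)$ and write $V_i$, $W_i$ for the functions belonging to $\vartheta_i$.

\subsection{A convolution representation of differences}

For $\vartheta_1,\vartheta_2\in\Theta$ define the kernel
\[
g_{12}:=W_1*W_2\quad\text{if }V=W,\qquad g_{12}:=q\,I*W_1*W_2\quad\text{if }V=Z.
\]
It vanishes on $(-\infty,0]$.

\begin{lemma}\label{lem:reg}
Let $\vartheta_0,\vartheta_1,\vartheta_2\in\Theta$ and $g=g_{12}$.
\begin{itemize}
\item[(a)] On $(-\infty,x]$, $g$ is Lipschitz with $|g'|\lesssim1$. If $D>0$, it is of class $C^2$ there.
\item[(b)] On $[x/2,x]$, $g^{(r-1)}$ is Lipschitz and $|g^{(j)}|\lesssim1$ for $0\le j\le r$.
\item[(c)] If the three parameters share $(c,D)$, then on $[x/2,x]$
\[
|g_{12}^{(r)}-g_{00}^{(r)}|\lesssim\|\nu_1-\nu_0\|_\beta+\|\nu_2-\nu_0\|_\beta .
\]
\item[(d)] For $0<y\le x$,
\begin{equation}\label{identity}
\begin{aligned}
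V_1(y)-V_2(y)={}&(c_2-c_1)g'(y)+(D_2-D_1)g''(y)\\
&+\int_0^\infty\{g(y-z)-g(y)\}\,(\nu_2-\nu_1)(\df z).
\end{aligned}
\end{equation}
The first two terms are absent if $D=0$.
\end{itemize}
\end{lemma}

\begin{proof}
See Section \ref{proof:reg}.
\end{proof}

\section{Statistical inference: Main theorems}\label{sec:main}

\subsection{Sampling scheme}

Let $0<\Delta\le1$, $0<\epsilon\le x/2$ and $T=n\Delta$. We observe
\[
\{X_{i\Delta}:\ 0\le i\le n\}\qquad\text{and}\qquad\{(t,J_t):\ 0<t\le T,\ J_t>\epsilon\},
\]
and denote the law of these data by $\P_\vartheta$. Throughout, $T\ge T_0$ for a sufficiently large constant $T_0\ge3$. Put
\begin{equation}\label{scales}
\ell:=\log T,\quad h:=(\Delta/\ell)^{1/\alpha},\quad \rho:=h\ell,\quad a:=\epsilon\wedge\rho,\quad \gamma:=\log(e\rho/a)\ge1,
\end{equation}
and
\begin{equation}\label{rate}
k:=1+\frac{\ell}{\gamma},\qquad b_n:=\frac{a^{\,r-\beta}}{k^{\,r}}.
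\end{equation}
Informally, $a$ is the size of the most harmful unrecorded claims, and $k$ is the number of their moments that can be recovered.

\subsection{Main theorems}

The first theorem shows that differences of order $b_n$ can be invisible, even when $c$, $D$ and the law of the recorded claims are known.

\begin{thm}\label{thm:pair}
Fix any $(c,D)$ allowed in $\Theta$ and suppose $a\ge1/T$. There are finite measures $\nu_\pm\in\mathcal V$, equal on $(\epsilon,\infty)$, such that $\vartheta_\pm=(c,D,\nu_\pm)$ satisfy
\[
\|\P_{\vartheta_+}-\P_{\vartheta_-}\|_\TV\lesssim T^{-1},\qquad |V_{\vartheta_+}(x)-V_{\vartheta_-}(x)|\gtrsim b_n .
\]
\end{thm}

\begin{proof}
See Section \ref{proof:pair}.
\end{proof}

Let $\widehat\vartheta_n$ be the minimum distance estimator of Section \ref{sec:md}, and let $\widehat V_n:=V_{\widehat\vartheta_n}(x)$.

\begin{thm}\label{thm:minimax}
In each case of Section \ref{sec:class}, uniformly in $\Delta\le1$, $\epsilon\le x/2$ and $T\ge T_0$,
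\[
\inf_{\widetilde V}\ \sup_{\vartheta\in\Theta}\E_\vartheta\big|\widetilde V-V_\vartheta(x)\big|\ \asymp\ T^{-1/2}+b_n ,
\]
where the infimum is over all estimators. The rate is attained by $\widehat V_n$. The lower bound remains true if $c$ and $D$ are known.
\end{thm}

\begin{proof}
See Section \ref{proof:minimax}.
\end{proof}

\begin{remark}\label{rem:regimes}\rm
From $a=\rho e^{1-\gamma}$ and $k\ge1\vee(\ell/\gamma)$ we always have
\begin{equation}\label{min}
b_n\lesssim\min\big\{\epsilon^{\,r-\beta},\ (\Delta/\ell)^{(r-\beta)/\alpha}\,\ell^{-\beta}\big\}.
\end{equation}
The first entry is the exact order when $\epsilon/\rho$ is at most a fixed negative power of $T$. The second is the exact order when $\epsilon\ge\rho$. In particular, lowering the threshold from $x/2$ to $\rho$ does not change the rate. For $W^{(q)}$ with $\beta=1$, the two entries are $\epsilon^4$ and $\Delta^2/\log^3T$ if $D>0$, and $\epsilon$ and $\Delta/\log^2T$ if $D=0$. If $D>0$ and both $\Delta$ and $\epsilon$ are fixed, the rate for $W^{(q)}$ is $(\log\log T/\log T)^5$.
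\end{remark}

We turn to asymptotic normality, under the asymptotics of \cite{is24}:
\begin{equation}\label{obs}
\Delta\to0,\qquad T\to\infty,\qquad\epsilon\to0\qquad(n\to\infty).
\end{equation}
Fix $\mu'\in(0,\mu)$ and a compact interval $K\subset(c_-,c_+)$, possibly a single point. Let $\Theta'$ consist of the $\vartheta\in\Theta$ with $\|\nu\|_\beta\le\mu'$ and, if $D>0$, with $c\in K$.

We call estimators $\widetilde V_n$ {\it uniformly asymptotically normal} if there are variances $v_n(\vartheta)$, bounded in $n$ and $\vartheta$, with the following property. The bounded Lipschitz distance between the law of $\sqrt T(\widetilde V_n-V_\vartheta(x))$ and $N(0,v_n(\vartheta))$ tends to zero uniformly in $\vartheta\in\Theta'$.

\begin{thm}\label{thm:clt}
Suppose \eqref{obs}. Uniformly asymptotically normal estimators exist if and only if
\begin{equation}\label{cond}
\sqrt T\,b_n\to0 .
\end{equation}
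Under \eqref{cond}, $\widehat V_n$ is such an estimator, with variance
\[
v(\vartheta)=\sigma^2g'(x)^2+\int_0^\infty\{g(x)-g(x-z)\}^2\,\nu(\df z),
\]
where $g$ is the kernel $g_{12}$ for $\vartheta_1=\vartheta_2=\vartheta$.
\end{thm}

\begin{proof}
See Section \ref{proof:clt}.
\end{proof}

\begin{cor}
Let $\Delta\asymp T^{-s}$ and $\epsilon\asymp T^{-t}$ with $s,t>0$. Uniformly asymptotically normal estimators exist if and only if
\[
s\ge\frac{\alpha}{2(r-\beta)}\qquad\text{or}\qquad t>\frac1{2(r-\beta)} .
\]
\end{cor}

\begin{proof}
Sufficiency follows from \eqref{min}. Suppose both inequalities fail. If $t=1/(2r-2\beta)$, then $a=\epsilon$ eventually and $k\asymp1$, so $b_n\asymp T^{-1/2}$. If $t$ is smaller, then $a^{r-\beta}\ge T^{-1/2+\delta}$ eventually for some $\delta>0$, while $k\le2\ell$. In both cases \eqref{cond} fails.
\end{proof}

\begin{remark}\rm
Condition S1 means $s>1$. Condition S2, required uniformly over $\mathcal V$, means $t>1/(2-2\beta)$, and it cannot be met when $\beta=1$. By contrast, for $W^{(q)}$ with $D>0$ and $\beta=1$, a grid of $T^{5/4}$ points suffices however slowly $\epsilon$ tends to zero. If $t>1/8$, then $\Delta$ may tend to zero arbitrarily slowly. No moment of $\nu$ beyond the first is needed.
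\end{remark}

\begin{remark}\rm
The term $\sigma^2g'(x)^2$ arises because the mean of the unrecorded claims is estimated through Brownian noise. It has no counterpart in \cite{is24}, where S2 allows these claims to be ignored. We do not claim that $v(\vartheta)$ is the smallest possible variance. The pair in Theorem \ref{thm:pair} depends on $n$ and has an atom near $x$, so smoothness assumptions on $\nu$ may allow faster rates. Finally, $\widehat\vartheta_n$ uses the constants defining $\Theta$, and we do not address its computation.
\end{remark}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Some auxiliary statistics}

\subsection{Residual increments}

Adding the recorded claims back to the increments gives
\[
Y_i:=X_{i\Delta}-X_{(i-1)\Delta}-c_-\Delta+\sum_{(i-1)\Delta<t\le i\Delta}J_t\I_{\{J_t>\epsilon\}},\qquad1\le i\le n .
\]
These variables are i.i.d.\ and independent of the recorded claims. For $\mathrm{Re}\,\theta\ge0$,
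\[
\phi(\theta):=\E e^{\theta Y_1}=e^{\Delta\kappa(\theta)},\qquad
\kappa(\theta)=(c-c_-)\theta+D\theta^2+\int_{(0,\epsilon]}(e^{-\theta z}-1)\,\nu(\df z).
\]
Put $\widehat\phi(\theta):=n^{-1}\sum_ie^{\theta Y_i}$, and for a function $u$ put
\[
N_\theta(u):=\Delta^{-1/2}|u(\theta)|+\Delta^{-1}|u'(\theta)|.
\]

\begin{lemma}\label{lem:N}
There is a constant $A>0$ such that the following hold for $\mathrm{Re}\,\theta\ge0$, with $\omega(\theta):=\exp(A\Delta|\theta|^\alpha)$.
\begin{itemize}
\item[(a)] $N_\theta(\phi)\lesssim\Delta^{-1/2}\omega(\theta)$ and $\E_\vartheta N_\theta(\widehat\phi-\phi)\lesssim T^{-1/2}\omega(\theta)$ for $\vartheta\in\Theta$.
\item[(b)] $|\kappa_1'(\theta)-\kappa_2'(\theta)|\lesssim\omega(\theta)N_\theta(\phi_1-\phi_2)$ for $\vartheta_1,\vartheta_2\in\Theta$.
\item[(c)] If moreover $D_1=D_2$ and $\nu_1=\nu_2$ on $(0,\epsilon]$, then $N_\theta(\phi_1-\phi_2)\lesssim\omega(\theta)|c_1-c_2|$.
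\end{itemize}
\end{lemma}

\begin{proof}
From $|e^{-\theta z}-1|\le2|\theta z|^\beta$ we get $|\kappa|\lesssim1+|\theta|^\alpha$. Also $|\kappa'|\lesssim1+D|\theta|$ and $|\kappa''|\lesssim1$. Hence $|\phi|^{\pm1}$ and $\sqrt\Delta|\kappa'|$ are $\lesssim\exp(C\Delta|\theta|^\alpha)$. If $D>0$, so is $\sqrt\Delta|\theta|$. Choose $A$ large compared with this $C$.

The first bound in (a) is then immediate. With $y=2\,\mathrm{Re}\,\theta$, the second follows from
\[
\E|\widehat\phi-\phi|^2\le\frac{\phi(y)}n,\qquad
\E|\widehat\phi'-\phi'|^2\le\frac{\phi''(y)}n=\frac{\Delta\phi(y)\{\kappa''(y)+\Delta\kappa'(y)^2\}}n .
\]
Part (b) follows from
\[
(\kappa_1'-\kappa_2')\phi_1=\Delta^{-1}(\phi_1'-\phi_2')-\kappa_2'(\phi_1-\phi_2).
\]
Part (c) is trivial if $D=0$. If $D>0$, then $\partial_c\phi=\Delta\theta\phi$, so
\[
N_\theta(\partial_c\phi)\le(\sqrt\Delta|\theta|+1+\Delta|\theta\kappa'|)|\phi|\lesssim\omega(\theta).\qedhere
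\]
\end{proof}

\subsection{A minimum distance estimator}\label{sec:md}

Let $\Pi(y):=\overline\nu(y\vee\epsilon)$ and $\widehat\Pi(y):=T^{-1}\#\{t\le T:J_t>y\vee\epsilon\}$. Write $S_\vartheta:=(\phi,\Pi)$ and $\widehat S:=(\widehat\phi,\widehat\Pi)$. With $\Gamma:=[0,\infty)\cup i\R$, define
\[
\|(u,p)\|_n:=\int_\Gamma\frac{N_\theta(u)}{\omega(\theta)(1+|\theta|)^{5/4}}\,|\df\theta|+\int_0^x|p(y)|\,\df y ,
\]
and put $d(\vartheta_1,\vartheta_2):=\|S_{\vartheta_1}-S_{\vartheta_2}\|_n$.

This is a norm of $L^1$ type, so $\Theta$ contains a $d$-dense sequence. Let $\widehat\vartheta_n$ be the first term of that sequence for which $\|\widehat S-S_\vartheta\|_n$ is within $1/T$ of its infimum over $\Theta$. Then $\widehat\vartheta_n$ is measurable, and
\begin{equation}\label{oracle}
d(\widehat\vartheta_n,\vartheta^*)\le2\|\widehat S-S_{\vartheta^*}\|_n+1/T\qquad\text{for every }\vartheta^*\in\Theta .
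\end{equation}
We have $\mathrm{Var}\,\widehat\Pi(y)\le\overline\nu(y)/T$ and $\int_0^x\overline\nu(y)^{1/2}\df y\le\sqrt{x\mu}$. Together with Lemma \ref{lem:N}(a), this gives
\begin{equation}\label{noise}
\sup_{\vartheta\in\Theta}\E_\vartheta\|\widehat S-S_\vartheta\|_n\lesssim T^{-1/2}.
\end{equation}
Integrating Lemma \ref{lem:N}(b) from $0$ to $\theta$ gives
\begin{equation}\label{kappa}
|\kappa_1(\theta)-\kappa_2(\theta)|\lesssim\omega(\theta)^2(1+|\theta|)^{5/4}\,d(\vartheta_1,\vartheta_2),\qquad\theta\in\Gamma .
\end{equation}

\section{A stability inequality}

We use the following form of the Telyakovskii--Gopengauz theorem \cite{g67}; see also \cite[Chapter 8]{dl93}.

\begin{lemma}[Gopengauz \cite{g67}]\label{lem:gop}
For each integer $r\ge1$ there are $m_0\ge1$ and $C$, depending only on $r$, with the following property. If $G^{(r-1)}$ is Lipschitz on $[0,1]$ and $m\ge m_0$, then some polynomial $P$ of degree at most $m$ satisfies
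\[
|G(t)-P(t)|\le C\|G^{(r)}\|_\infty\Big(\frac{\sqrt{t(1-t)}}m\Big)^r,\qquad0\le t\le1 .
\]
\end{lemma}

\begin{prop}\label{prop:stab}
For all $\vartheta_1,\vartheta_2\in\Theta$,
\[
|V_1(x)-V_2(x)|\lesssim b_n+(1+\sqrt T\,b_n)\,d(\vartheta_1,\vartheta_2).
\]
\end{prop}

\begin{proof}
Write $d=d(\vartheta_1,\vartheta_2)$ and $f(z)=g_{12}(x-z)$. In \eqref{identity} with $y=x$, the integral over $z>\epsilon$ equals $\int_0^xf'(y)(\Pi_2-\Pi_1)(y)\,\df y$. This is $O(d)$ by Lemma \ref{lem:reg}(a). What remains is $\mathcal D(f)$, where
\[
\mathcal D(F):=-(c_2-c_1)F'(0)+(D_2-D_1)F''(0)+\int_{(0,\epsilon]}\{F(z)-F(0)\}\,(\nu_2-\nu_1)(\df z),
\]
the first two terms being absent if $D=0$. Since $\mathcal D(e^{-\theta\,\cdot})=\kappa_2(\theta)-\kappa_1(\theta)$, inequality \eqref{kappa} controls $\mathcal D$ on exponentials. We therefore approximate $f$ on $[0,\epsilon]$ by two mixtures of exponentials, $F_1$ and $F_2$.

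By Lemma \ref{lem:reg}(b), we may redefine $f$ outside $[0,x/2]$ so that it is supported in $[-1,x/2+1]$ and $\|f^{(j)}\|_\infty\lesssim1$ for $j\le r$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\eta\in(0,1/2]$ be a small constant, chosen in Step 3. Multiplicative constants may depend on $\eta$, but constants in exponents do not.

\medskip
{\it Step 1: the first approximation.} Suppose $\epsilon\le\rho$. Let $F_1$ be the linear combination of $e^{-jz}$, $0\le j<r$, whose derivatives of order less than $r$ at $0$ are those of $f$. Its coefficients are bounded, so $|\mathcal D(F_1)|\lesssim d$. The remainder $R:=f-F_1$ satisfies
\begin{equation}\label{R1}
|R^{(j)}(z)|\lesssim z^{r-j},\qquad0\le z\le\epsilon=a,\quad0\le j\le r .
\end{equation}

Suppose instead $\epsilon>\rho$, so that $a=\rho$ and $k=1+\ell$. Let $F_1$ have Fourier transform $\mathcal Ff(u)\,\chi(h|u|/\eta)$. Then $F_1$ is the convolution of $f$ with a Schwartz kernel of width $h/\eta$, which has integral one and vanishing higher moments. Hence $R:=f-F_1$ satisfies
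\begin{equation}\label{R2}
\|R^{(j)}\|_\infty\lesssim h^{r-j}\lesssim(a/k)^{r-j},\qquad0\le j\le r .
\end{equation}
Since $r\ge2$, we have $\int|\mathcal Ff(u)|^2(1+|u|)^4\df u\lesssim1$. By the Cauchy--Schwarz inequality,
\[
\int_{|u|\ge y}|\mathcal Ff(u)|(1+|u|)^{5/4}\,\df u\lesssim(1+y)^{-1/4},\qquad y\ge0 .
\]
Note that $\omega(iu)\le e^A$ for $|u|\le\Delta^{-1/\alpha}$, and $\omega(iu)\le T^{A(2\eta)^\alpha}$ for $|u|\le2\eta/h$. Also $\Delta^{1/\alpha}\le a\ell^{1/\alpha}$. Fourier inversion and \eqref{kappa} now give
\begin{equation}\label{F1}
|\mathcal D(F_1)|\lesssim d\,\big\{1+a^{1/4}\ell^{1/(4\alpha)}T^{2A(2\eta)^\alpha}\big\}.
\end{equation}
Thus \eqref{F1} holds whether or not $\epsilon\le\rho$.

\medskip
{\it Step 2: the correction near the origin.} Let $m:=\lfloor\eta k\rfloor$. We construct $F_2$ such that $E:=R-F_2$ satisfies
\begin{equation}\label{E}
|E(z)|\lesssim(a/k)^r\min(1,z/a)^{r/2},\qquad0\le z\le\epsilon .
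\end{equation}
If $m<m_0$, then $k\lesssim1$. For $T_0$ large this forces $\epsilon\le\rho$, and by \eqref{R1} we can take $F_2=0$.

Assume $m\ge m_0$. Then $\eta k/2\le m\le2\eta\ell/\gamma$. Put $y_0:=1-e^{-\epsilon/\rho}\asymp a/\rho$ and change variables by
\[
t=t(z):=\frac{1-e^{-z/\rho}}{y_0}.
\]
This maps $[0,\epsilon]$ onto $[0,1]$, and $t\lesssim\min(1,z/a)$. Wherever $z\le2\rho$, the inverse map satisfies
\[
z^{(j)}(t)=(j-1)!\,\rho\,y_0^je^{jz/\rho}\lesssim a,\qquad1\le j\le r .
\]
By \eqref{R1}, \eqref{R2} and $a\le\rho$, the $j$th derivative of $\chi(z/\rho)R(z)$ on $[0,\epsilon]$ is $O(a^{r-j})$. By the chain rule, $G(t):=\chi(z(t)/\rho)R(z(t))$ therefore satisfies $\|G^{(j)}\|_\infty\lesssim a^r$ for $0\le j\le r$.

Take $P$ from Lemma \ref{lem:gop} and set $F_2(z):=P(t(z))$. Then $\chi(z/\rho)R(z)-F_2(z)$ obeys the bound in \eqref{E}. So does $\{1-\chi(z/\rho)\}R(z)$: it vanishes unless $z>\rho=a$, and there \eqref{R2} applies. This proves \eqref{E}.

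The absolute values of the coefficients of a polynomial of degree $m$ sum to at most $C^m$ times its maximum modulus on $[0,1]$. Since $|P|\lesssim a^r$ on $[0,1]$, we get
\[
F_2(z)=\sum_{j=0}^mp_je^{-jz/\rho},\qquad\sum_j|p_j|\lesssim a^r(C\rho/a)^m\le a^re^{C'\gamma m}\le a^rT^{2C'\eta},
\]
where $C$ and $C'$ are absolute constants. Moreover $m/\rho\le2\eta/h$ and $1+m/\rho\lesssim\ell/a$. By \eqref{kappa},
\begin{equation}\label{F2}
|\mathcal D(F_2)|\lesssim d\,a^{r-5/4}\ell^{5/4}\,T^{2C'\eta+2A(2\eta)^\alpha}.
\end{equation}

\medskip
{\it Step 3: conclusion.} Since $r/2\ge1\ge\beta$, \eqref{E} gives $|E(z)|\lesssim b_nz^\beta$. If $D>0$, then $r/2>2$, so \eqref{E} also gives $E'(0)=E''(0)=0$. Hence $|\mathcal D(E)|\lesssim b_n$.

As $a\le x/2$ and $r\ge2$, we can fix $\eta$ so small that \eqref{F1} and \eqref{F2} yield
\[
|\mathcal D(F_1)|+|\mathcal D(F_2)|\lesssim d\,(1+a^{1/4}T^{1/60}).
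\]
If $a^{1/4}T^{1/60}>1$, then $a>T^{-1/15}$. Since $r\le6$, this implies
\[
\sqrt T\,b_n\ge T^{1/10}(2\ell)^{-6}\gtrsim T^{1/60}\gtrsim a^{1/4}T^{1/60}.
\]
So $1+a^{1/4}T^{1/60}\lesssim1+\sqrt T\,b_n$ in all cases. The claim follows from $f=F_1+F_2+E$ on $[0,\epsilon]$.
\end{proof}

\section{Auxiliary lemmas and proofs}

\subsection{On moment matching}

The next lemma is classical; we include the short proof.

\begin{lemma}\label{lem:pi}
For every $m\ge1$ there is a signed measure $\pi$ on $[1/2,1]$, with $\|\pi\|_\TV=1$, that annihilates all polynomials of degree at most $m$ and satisfies
\[
\int(3/4-t)_+^r\,\pi(\df t)\gtrsim m^{-r}.
\]
\end{lemma}

\begin{proof}
Let $P_m$ be a best uniform approximation of degree at most $m$ to $F(t)=t_+^r$ on $[-1,1]$, and let $e_m$ be its error. By the Hahn--Banach theorem and an affine change of variable, it suffices to show $e_m\gtrsim m^{-r}$.

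Jackson's theorem gives $e_j\lesssim j^{-r}$. By Bernstein's inequality, the $(r+1)$th derivative of $P_j-P_{\lfloor j/2\rfloor}$ is $O(j)$ on $[-1/2,1/2]$. Summing over $j=m,\lfloor m/2\rfloor,\dots$ gives $|P_m^{(r+1)}|\le Cm$ on that interval, where we may assume $C\ge r$.

The $(r+1)$th difference of $F$ on the points $-ry,\dots,-y,0,y$ equals $y^r$. Hence
\[
y^r\le2^{r+1}e_m+Cmy^{r+1},\qquad0<y\le1/(2r).
\]
Take $y=1/(2Cm)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reg}}\label{proof:reg}

For $\lambda>0$ and a measure $u=u(\{0\})\delta_0+\dot u(y)\,\df y$ on $[0,\infty)$, put
\[
\langle u\rangle:=|u(\{0\})|+\int_0^\infty e^{-\lambda y}|\dot u(y)|\,\df y,\qquad
[u]:=\operatorname*{ess\,sup}_{y>0}\,ye^{-\lambda y}|\dot u(y)| .
\]
Then $\langle u*w\rangle\le\langle u\rangle\langle w\rangle$. Writing $y=(y-z)+z$ inside the convolution shows that
\[
[u*w]\le[u]\langle w\rangle+\langle u\rangle[w].
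\]
So $\langle u\rangle+[u]$ is the norm of a Banach algebra $\mathcal A$. It contains $I$, with $\langle I\rangle=1/\lambda$. For signed $\nu$ we have $\langle\overline\nu\rangle\vee[\overline\nu]\le\|\nu\|_\beta$.

Define
\[
u:=\frac{\overline\nu+qI}{c}\quad(D=0),\qquad\quad u:=I*\widetilde u,\quad\widetilde u:=\frac{\overline\nu+qI-c\delta_0}{D}\quad(D>0).
\]
If $\mathcal Lu$ denotes the Laplace transform, then $\psi(\theta)-q$ equals $c\theta(1-\mathcal Lu(\theta))$ in the first case and $D\theta^2(1-\mathcal Lu(\theta))$ in the second. Since $\mu<c_-$, we can fix $\lambda$ so large that $\sup_\Theta\langle u\rangle<1$.

From $[u^{*j}]\le j\langle u\rangle^{j-1}[u]$, the series $M:=\sum_{j\ge0}u^{*j}$ is bounded in $\mathcal A$ uniformly over $\Theta$. For fixed $(c,D)$ it is Lipschitz in $\nu$ with respect to $\|\cdot\|_\beta$, because $M_1-M_2=M_1*M_2*(u_1-u_2)$.

Laplace inversion gives $W=c^{-1}I*M$ if $D=0$, and $W=D^{-1}I^{*2}*M$ if $D>0$. In the latter case
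\[
M_1*M_2=\delta_0+I*M_1*M_2*(\widetilde u_1+\widetilde u_2-\widetilde u_1*u_2).
\]
Therefore
\[
W_1*W_2=I^{*2}*w\quad(D=0),\qquad W_1*W_2=\frac{I^{*4}}{D_1D_2}+I^{*5}*w\quad(D>0),
\]
where $w$ is bounded in $\mathcal A$ and, for fixed $(c,D)$, Lipschitz in $(\nu_1,\nu_2)$.

On $(0,\infty)$, the $(j-1)$th derivative of $I^{*j}*w$ is $w([0,y])$. Its $j$th derivative is $\dot w(y)$, which is bounded by $[w]e^{\lambda y}/y$. This proves (a)--(c) for $V=W$. One more integration gives them for $V=Z$.

For (d), note that $\mathcal LV_1-\mathcal LV_2=(\psi_2-\psi_1)\mathcal Lg$. We have $g(0)=0$, and also $g'(0)=0$ if $D>0$. The derivatives of $g$ that occur in \eqref{identity} grow at most exponentially. So the two sides of \eqref{identity} have the same Laplace transform, and both are continuous. \qed

\subsection{Proof of Theorem \ref{thm:pair}}\label{proof:pair}

We use two small constants, $\eta\le\mu/4$ and $\tau\le1/2$; $\eta$ is fixed first. Put
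\[
m:=\lceil6k/\beta\rceil\ge r,\qquad s:=\tau a,\qquad s_*:=\tau(\epsilon\wedge h),\qquad w:=x-3s/4 .
\]
We take $\tau$ small enough that $s_*\le s\le\eta\wedge1$. Note that $s\le x/4$ and $w>x/2\ge\epsilon$.

Let $\pi_s$ be the image of the measure in Lemma \ref{lem:pi} under $t\mapsto st$. Its positive and negative parts $\pi_s^\pm$ each have mass $1/2$. Define
\[
\nu_0:=\lambda_0\delta_w,\qquad\lambda_0:=\frac{\mu}{2(x^\beta\vee x)},\qquad\nu_\pm:=\nu_0+\nu_*+\eta s^{-\beta}\pi_s^\pm .
\]
Here $\nu_*:=0$ if $D>0$. If $D=0$, then $\nu_*$ is $\eta s_*^{-\beta}$ times the uniform law on $(0,s_*)$; these very small claims take the place of the Brownian noise. We have $\|\nu_\pm-\nu_0\|_\beta\le2\eta$, so $\nu_\pm\in\mathcal V$. The two measures agree on $(\epsilon,\infty)$.

\medskip
{\it Step 1: separation.} Let $U$ vanish on $(-\infty,0)$ and have Laplace transform $1/p(\theta)$, where $p(\theta)=c\theta+D\theta^2-q-\lambda_0$. On $[0,\infty)$, the functions $U^{*2}$ and $U^{*3}$ are exponential polynomials that do not depend on $w$. Expanding $(p(\theta)+\lambda_0e^{-\theta w})^{-2}$ and using $2w>x$, we obtain
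\[
W_0*W_0(y)=U^{*2}(y)-2\lambda_0U^{*3}(y-w),\qquad0\le y\le x .
\]
As $y\downarrow0$, $U^{*3}(y)\sim y^5/(5!\,D^3)$ if $D>0$, and $U^{*3}(y)\sim y^2/(2c^3)$ if $D=0$. Hence on $[x-s,x]$,
\[
g_{00}^{(r)}(y)=\text{const}+A_0\I_{\{y>w\}}+O(s),
\]
where $A_0$ is $-2\lambda_0/D^3$ or $-2\lambda_0/c^3$ respectively, multiplied by $q$ if $V=Z$.

Let $g$ be the kernel of the pair $(\vartheta_-,\vartheta_+)$. By Lemma \ref{lem:reg}(c) and $s\le\eta$, on $[x-s,x]$ we have
\[
g(y)=\frac{A_0}{r!}(y-w)_+^r+P(y)+G(y),\qquad\deg P\le r,\quad|G^{(r)}|\le C\eta .
\]
By Jackson's theorem, $G$ is within $C\eta(s/m)^r$ of a polynomial of degree at most $m$ on this interval. Now \eqref{identity} and Lemma \ref{lem:pi} give
\[
|V_{\vartheta_-}(x)-V_{\vartheta_+}(x)|=\eta s^{-\beta}\Big|\int g(x-z)\,\pi_s(\df z)\Big|\ge\eta s^{r-\beta}m^{-r}(C^{-1}-C\eta),
\]
where $C$ depends on neither $\eta$ nor $\tau$. Fix $\eta$ so small that $C^{-1}-C\eta>0$. Once $\tau$ is fixed as well, the right side is $\gtrsim b_n$.

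\medskip
{\it Step 2: reduction to one increment.} The recorded claims have the same law under both parameters and are independent of $(Y_i)$. Together with $(Y_i)$ and the common starting point, they determine the data.

Put $\Lambda:=\Delta\eta s^{-\beta}$. The law of $-Y_1$ is
\[
Q_\pm=Q*e^{-\Lambda/2}\exp^*(\Lambda\pi_s^\pm),
\]
where $\exp^*$ is the convolution exponential. Here $Q$ is normal with variance $2D\Delta$ if $D>0$, and compound Poisson with L\'evy measure $\Delta\nu_*$ if $D=0$. Interpolating linearly between $\pi_s^-$ and $\pi_s^+$ gives
\[
Q_+-Q_-=\Lambda\,Q*\pi_s*\int_0^1e^{-\Lambda/2}\exp^*\big(\Lambda\{t\pi_s^++(1-t)\pi_s^-\}\big)\,\df t .
\]
The integral is a probability measure. Therefore
\begin{equation}\label{TV}
\|\P_{\vartheta_+}-\P_{\vartheta_-}\|_\TV\le n\|Q_+-Q_-\|_\TV\le T\eta s^{-\beta}\|Q*\pi_s\|_\TV .
\end{equation}

By the moment conditions, the function $y\mapsto\int(y-z)_+^{m-1}\pi_s(\df z)/(m-1)!$ is supported in $[0,s]$. Its $L^1$ norm is at most $s^m/m!\le(es/m)^m$, and its $m$th distributional derivative is $\pi_s$. Consequently, if a law $Q'$ is the convolution of some probability measure with $m$ densities, each having a derivative of $L^1$ norm at most $\varsigma$, then
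\begin{equation}\label{smooth}
\|Q'*\pi_s\|_\TV\le(es\varsigma/m)^m .
\end{equation}

\medskip
{\it Step 3: the case $D>0$.} Write $Q$ as a convolution of $m$ normal laws of equal variance, so that $\varsigma=\sqrt{m/(2D\Delta)}$ is admissible. Using $\Delta=\rho^2/\ell$, $m\ge\ell/\gamma$ and $a=\rho e^{1-\gamma}$, we get
\[
es\varsigma/m\le C\tau\sqrt\gamma\,e^{-\gamma}.
\]
For $\tau$ small, this is at most $e^{-\beta\gamma/2}$ for all $\gamma\ge1$. Since $m\ge6\ell/(\beta\gamma)$, \eqref{smooth} gives $\|Q*\pi_s\|_\TV\le T^{-3}$.

\medskip
{\it Step 4: the case $D=0$.} Now $Q$ is the law of a sum of $N$ independent uniform variables on $(0,s_*)$. As $\Delta=\ell h^\beta$, the Poisson variable $N$ has mean
\[
\overline N=\eta\tau^{-\beta}\ell\,\Big(\frac h{\epsilon\wedge h}\Big)^\beta .
\]
Because $m\lesssim\ell$, for $\tau$ small we have $\overline N\ge\max(24\ell,4m)$. Then $\P(N<\overline N/2)\le e^{-\overline N/8}\le T^{-3}$.

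Conditionally on a value $N\ge\overline N/2$, the sum contains $m$ disjoint blocks of $j:=\lfloor\overline N/(2m)\rfloor\ge2$ terms. The sum of one block has a unimodal density. By Fourier inversion, its maximum is at most $C/(s_*\sqrt j)$, and the $L^1$ norm of its derivative is twice the maximum. So \eqref{smooth} applies to the conditional law, with
\[
\frac{es\varsigma}m\le\frac{Cs}{s_*\sqrt{m\overline N}} .
\]
We bound the right side in two cases, with $C$ allowed to depend on $\eta$ but not on $\tau$.
\begin{itemize}
\item If $\epsilon\ge h$, then $s/s_*=\ell e^{1-\gamma}$ and $m\overline N\ge\eta\tau^{-\beta}\ell^2/\gamma$. The right side is at most $C\tau^{\beta/2}\sqrt\gamma\,e^{-\gamma}$.
\item If $\epsilon<h$, then $s=s_*$ and $\overline N\ge\eta\tau^{-\beta}(\rho/a)^\beta$. The right side is at most $C\tau^{\beta/2}e^{-\beta\gamma/2}$.
\end{itemize}
For $\tau$ small, both bounds are at most $e^{-\beta\gamma/2}$. As in Step 3, we conclude that $\|Q*\pi_s\|_\TV\le2T^{-3}$.

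In either case \eqref{TV} is $\lesssim a^{-\beta}T^{-2}\le T^{-1}$, since $a\ge1/T$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{proof:minimax}

By \eqref{oracle} with $\vartheta^*=\vartheta$ and by \eqref{noise}, $\E_\vartheta\,d(\widehat\vartheta_n,\vartheta)\lesssim T^{-1/2}$. Proposition \ref{prop:stab} then gives the upper bound.

For the lower bound, fix $(c,D)$. We use Le Cam's two-point inequality, which for any estimator reads
\[
\max_\pm\E_{\vartheta_\pm}|\widetilde V-V_{\vartheta_\pm}(x)|\ge\tfrac12|V_{\vartheta_+}(x)-V_{\vartheta_-}(x)|\,\big(1-\tfrac12\|\P_{\vartheta_+}-\P_{\vartheta_-}\|_\TV\big).
\]
If $a\ge1/T$, Theorem \ref{thm:pair} shows that the risk is $\gtrsim b_n$. If $a<1/T$, then $b_n\le a\le T^{-1/2}$. It remains to show that the risk is $\gtrsim T^{-1/2}$.

Take $\nu_\pm=\lambda_\pm\delta_{2x}$ with $\lambda_-=\mu/(2\|\delta_{2x}\|_\beta)$ and $\lambda_+=\lambda_-+\sqrt{\lambda_-/T}$. Both measures lie in $\mathcal V$ for $T\ge T_0$. The Kullback--Leibler divergence between the laws of the whole path on $[0,T]$ is at most $T(\lambda_+-\lambda_-)^2/\lambda_-=1$. By Pinsker's inequality, $\|\P_{\vartheta_+}-\P_{\vartheta_-}\|_\TV\le\sqrt2$.

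By \eqref{identity}, the two targets differ by $(\lambda_+-\lambda_-)g(x)$. On $[0,x]$, the functions $W_\pm$ are the $(q+\lambda_\pm)$-scale functions of $ct+\sigma B_t$. They dominate the $0$-scale function of that process, which is positive on $(0,\infty)$. Hence $g(x)\gtrsim1$, and the bound follows. \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{proof:clt}

{\it Necessity.} Suppose $\sqrt T\,b_n$ stays away from zero along a subsequence. Since $b_n\le a$ for $a\le1$, eventually $a\ge1/T$ along it. Apply Theorem \ref{thm:pair} with $\mu'$ in place of $\mu$ to obtain $\vartheta_\pm\in\Theta'$.

Suppose $\widetilde V_n$ were uniformly asymptotically normal. The laws $\P_{\vartheta_\pm}$ merge in total variation. So, along a further subsequence and under $\P_{\vartheta_+}$, both $\sqrt T(\widetilde V_n-V_{\vartheta_+}(x))$ and $\sqrt T(\widetilde V_n-V_{\vartheta_-}(x))$ would converge to centred normal laws. Their difference is deterministic, so it would tend to zero. This contradicts the separation in Theorem \ref{thm:pair}.

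\medskip
{\it Sufficiency.} Let $\vartheta=\vartheta_n$ be any sequence in $\Theta'$. We compare $\widehat\vartheta_n$ with the unobservable parameter $\vartheta^*:=(c+\zeta,D,\nu^*)$, where
\[
\zeta:=\frac{\sigma B_T}T,\qquad\nu^*:=\nu|_{(0,\epsilon]}+\frac1T\sum_{t\le T,\ J_t>\epsilon}\delta_{J_t\wedge x}.
\]
The variable $\|\nu^*\|_\beta$ has mean at most $\mu'$ and variance $O(1/T)$, and $\zeta=O_p(T^{-1/2})$. Hence the event $\Omega_n:=\{\vartheta^*\in\Theta\}$ has probability tending to one. We work on this event. Note that $\Pi^*=\widehat\Pi$ on $[0,x)$ and $\phi^*(\theta)=\phi(\theta)e^{\Delta\zeta\theta}$.

We first show that
\begin{equation}\label{small}
\sqrt T\,\E\big[\|\widehat S-S_{\vartheta^*}\|_n\,\I_{\Omega_n}\big]\to0 .
\end{equation}
By Lemma \ref{lem:N}(a) and (c), $\sqrt T\,\E[N_\theta(\widehat\phi-\phi^*)\I_{\Omega_n}]\lesssim\omega(\theta)$. By dominated convergence, it suffices to show that this quantity tends to zero for each fixed $\theta\in\Gamma$. In the proof of this, constants may depend on $\theta$.

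We have $\phi^*-\phi=O(\Delta|\zeta|)$ and $(\phi^*-\phi)'=\Delta\zeta+O(\Delta^2|\zeta|)$. Hence
\[
N_\theta(\widehat\phi-\phi^*)\le\Delta^{-1/2}|\widehat\phi-\phi|+\Big|\frac1T\sum_{i=1}^n(\xi_i-\E\xi_i)\Big|+O(\sqrt\Delta\,|\zeta|),
\]
where
\[
\xi_i:=Y_i(e^{\theta Y_i}-1)+\{Y_i-\sigma(B_{i\Delta}-B_{(i-1)\Delta})\}.
\]
For fixed $y\ge0$, differentiating $\phi=e^{\Delta\kappa}$ gives
\[
\E Y_1^2e^{yY_1}=O(\Delta),\qquad\E Y_1^4e^{yY_1}=O(\Delta^2+\Delta\epsilon^3).
\]
The term in braces has variance at most $\Delta\epsilon\mu$. Using $|e^{\theta Y}-1|^2\le|\theta Y|^2(1+e^{2\,\mathrm{Re}\,\theta\,Y})$, we obtain $\mathrm{Var}(e^{\theta Y_1})=O(\Delta)$ and $\mathrm{Var}\,\xi_1=O(\Delta^2+\Delta\epsilon)$. Therefore
\[
\sqrt T\,\E[N_\theta(\widehat\phi-\phi^*)\I_{\Omega_n}]=O(\sqrt\Delta+\sqrt\epsilon\,),
\]
which proves \eqref{small}.

By \eqref{oracle} and \eqref{small}, $d(\widehat\vartheta_n,\vartheta^*)=o_p(T^{-1/2})$. Proposition \ref{prop:stab} and \eqref{cond} then give
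\[
\widehat V_n-V_{\vartheta^*}(x)=o_p(T^{-1/2}).
\]
Let $g_*$ be the kernel of the pair $(\vartheta^*,\vartheta)$. By \eqref{identity} and Fubini's theorem, for $0<y\le x$,
\begin{equation}\label{lin}
V_{\vartheta^*}(y)-V_\vartheta(y)=-\zeta g_*'(y)+\int_0^yg_*'(y-z)(\widehat\Pi-\Pi)(z)\,\df z .
\end{equation}
Applied with $V=W$, this shows that $W_{\vartheta^*}-W_\vartheta=O_p(T^{-1/2})$ uniformly on $[0,x]$.

The difference $g_*'-g'$ is the convolution of $W_{\vartheta^*}-W_\vartheta$ with the measure $\df W_\vartheta$ if $V=W$, and with $qW_\vartheta$ if $V=Z$. So it is also $O_p(T^{-1/2})$ uniformly on $[0,x]$. We may therefore replace $g_*$ by $g$ in \eqref{lin} at a cost of $O_p(1/T)$. With $H(z):=g(x)-g(x-z)$, we arrive at
\[
\sqrt T(\widehat V_n-V_\vartheta(x))=-\frac{\sigma g'(x)B_T}{\sqrt T}+\frac1{\sqrt T}\Big\{\sum_{t\le T,\ J_t>\epsilon}H(J_t)-T\int_{(\epsilon,\infty)}H\,\df\nu\Big\}+o_p(1).
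\]
The two leading terms are independent, and $|H(z)|\lesssim z\wedge1$. Hence, for fixed $u$, their sum has characteristic function
\[
\exp\{-u^2v(\vartheta)/2+O(\epsilon+T^{-1/2})\}.
\]
Since $v$ is bounded on $\Theta'$ and the sequence $\vartheta_n$ was arbitrary, the proof is complete. \qed

\end{document}
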